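# Polynomial-Time Classification at the Minimax Exponent for Hölder-Type Functional Posteriors across the Dense–Sparse Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax guarantees for classifying functional data with infinitely many relevant scores rely on global minimizers of nonconvex objectives. We show that a convex quadratic program attains the minimax exponent, up to an arbitrarily small loss. The result covers fully observed curves and Besov curves observed without noise on a grid. It holds for every margin exponent and needs no density assumption. The basis and regularity parameters are known, and the posterior has mixed or anisotropic smoothness in the supremum norm, with coordinate smoothness at least of order $j^\theta$ for some $\theta>1$. The main ingredient is a theorem on linear dependencies. For general features in dimension $d$, a uniform approximation error can be amplified by nearly $\sqrt d$. We prove that for a sum of a fixed number of piecewise low-dimensional models, with at most $d$ cells each, the amplification is $d^{o(1)}$ with $d^{1+o(1)}$ design points, for every design.

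## 1 Introduction

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a random function $X\in L^2([0,1]^q)$ and a label $Y\in\{-1,1\}$. Wang, Tian and Cao [2026] study posteriors that depend smoothly on infinitely many basis scores of $X$. For a transformer trained on curves recorded at $m$ points, they state the excess-risk rate

$$n^{-(1+\alpha)/(2+\alpha+1/\beta^*)}+m^{-\tau(1+\alpha)}$$

up to logarithms. Here $\alpha$ is the margin exponent, $\beta^*$ is the effective smoothness of the posterior, and $\tau$ is the smoothness of the curves. Their guarantee concerns an exact empirical risk minimizer. This leaves a question open: *can an efficient algorithm reach such rates on both sides of the dense–sparse transition?*

Two features of functional data make this difficult. The scores need not have a density, so the usual analysis of plug-in rules does not apply. In addition, discretization perturbs the regression function by an unknown bounded amount $\rho$. The optimal price of such a perturbation is $\rho^{1+\alpha}$, but least squares can pay $\rho^2$ however large $\alpha$ is, even when fitting a line (Remark 3.4).

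We answer the question affirmatively for Hölder-type classes. The classifier expresses the features of a new curve as a linear combination of training features, using weights of small $\ell_1$ norm. The substance of the paper is the proof that such weights exist for most curves, whatever their law.

**Related work.** Audibert and Tsybakov [2007] obtained the optimal exponent without a lower bound on the design density, by risk minimization over an exponentially large net. They expected practical plug-in procedures to do as well. Bounds derived from squared error give a smaller exponent for $\alpha>0$ [Hu et al., 2022]. The smoothness classes used here are of the type studied by Takakura and Suzuki [2023].

Du et al. [2020] and Lattimore et al. [2020] showed that, for general features, uniform accuracy from polynomially many queries requires amplifying misspecification by nearly $\sqrt d$. The preprint *Beyond Least Squares* [2026] studies the uniform error of misspecified least squares. Amortila et al. [2024] avoid amplification under covariate shift through a min–max problem over the hypothesis class, without a polynomial-time guarantee.

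Our weights belong to the tradition of optimal recovery [Donoho, 1994] and stable balancing [Zubizarreta, 2015]. For two partitions with indicator features, the dependency theorem below follows from the girth bound behind graph spanners [Althöfer et al., 1993]. We know of no earlier version for three or more partitions.

**Contributions.**

- **Short linear dependencies.** Take a fixed number of partitions with at most $d$ cells each, and $d^{o(1)}$ bounded features per cell. Among any $d^{1+o(1)}$ points, one is reproduced almost exactly by the others with weights of $\ell_1$ norm $d^{o(1)}$ (Theorem 3.1).
- **Efficient regression with subpolynomial amplification.** For these models a quadratic program satisfies a distribution-free tail bound under bounded misspecification (Theorem 3.3).
- **The phase transition in polynomial time.** Under Assumptions 1–3, the resulting classifier attains the minimax exponent in both sampling regimes, up to an arbitrarily small loss (Theorem 3.5).

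**Notation and mathematical conventions.** We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert-space operator norm. The largest absolute row sum of a matrix $Q$ is $\|Q\|_{\infty\to\infty}$. For matrices, $|\cdot|$ and $\le$ are entrywise, and $\preceq$ is the positive semidefinite order.

## 2 Balancing classifier

Put $f(X)=\mathbb E[Y\mid X]$. The excess risk of a classifier is

$$\mathcal E(\widehat C)=\mathbb E\big[|f(X)|\,\mathbb I\{\widehat C\neq\operatorname{sign}f(X)\}\big].$$

The benchmark always sees the whole curve.

### 2.1 Construction

**Local models.** A *$(\nu,d,r)$ local model* on a measurable space $\mathcal X$ consists of measurable partitions $\pi_1,\dots,\pi_\nu$, each with at most $d$ cells, and measurable maps $\varphi_g:\mathcal X\to\mathbb R^r$ with $\|\varphi_g(x)\|\le1$. Let $\pi_g(x)$ be the cell containing $x$. The functions in the model are

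$$\langle\vartheta,\boldsymbol a(x)\rangle=\sum_{g=1}^\nu\big\langle\vartheta_{g,\pi_g(x)},\varphi_g(x)\big\rangle .$$

This identity defines the feature map $\boldsymbol a:\mathcal X\to\mathbb R^{\nu dr}$. No relation between the partitions is assumed. Examples include multiway fixed-effects models and additive models with piecewise polynomial components.

**Weights.** Fix $\zeta,\kappa\in(0,1)$. For a new input $x$, let $\boldsymbol c(x)\in\mathbb R^n$ solve

$$\min\|\boldsymbol c\|^2\quad\text{subject to}\quad\|\boldsymbol c\|_1\le\lceil d^\zeta\rceil,\qquad\Big\|\boldsymbol a(x)-\sum_{i=1}^nc_i\boldsymbol a(X_i)\Big\|_\infty\le2^{-\lfloor d^\kappa\rfloor}.\tag{1}$$

Set $\boldsymbol c(x)=0$ if the constraints are infeasible.

**Classification.** Put $\widehat f(x)=\sum_ic_i(x)Y_i$ and $\widehat C(x)=\operatorname{sign}\widehat f(x)$, with $\operatorname{sign}0=1$. Problem (1) is a convex quadratic program. For rational features it is solvable exactly in polynomial time [Kozlov et al., 1980].

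## 3 Minimax excess-risk theory

### 3.1 Local models under an arbitrary design

**Theorem 3.1 (Short linear dependencies).** *For every $\nu\ge1$ and $\zeta\in(0,1)$ there are $\kappa\in(0,1)$ and $d_0$ with the following property. Consider a $(\nu,d,r)$ local model with $d\ge d_0$ and $r\le d^\kappa$, and any points $x_1,\dots,x_M$ with $M\ge d^{1+\zeta}$. Then there are an index $i$ and real weights $(c_j)_{j\ne i}$ such that*

$$\sum_{j\ne i}|c_j|\le d^\zeta,\qquad\Big\|\boldsymbol a(x_i)-\sum_{j\ne i}c_j\boldsymbol a(x_j)\Big\|\le\exp(-d^\kappa).\tag{2}$$

**Remark 3.2 (Role of the structure).** The conclusion fails for general features. There are superpolynomially many unit vectors in $\mathbb R^d$ with pairwise inner products at most $d^{-1/3}$ in absolute value. Reproducing one from the others requires $\ell_1$ norm of order $d^{1/3}$ or more. Nor can one look for short cycles, as for graphs. For $\nu\ge3$ and $\zeta<1/2$, a random $\nu$-partite hypergraph with $d^{1+\zeta}$ edges has no dependent set of size $d^{o(1)}$. The weights in (2) must in general be spread over polynomially many points.

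**Assumption 1 (Margin).** There are $\alpha\ge0$ and $c_0>0$ with $\mathbb P(|f(X)|\le u)\le c_0u^\alpha$ for all $u>0$.

**Theorem 3.3 (Subpolynomial amplification).** *Let the model and $\zeta,\kappa$ be as in Theorem 3.1. Suppose $|f(X)-\langle\vartheta,\boldsymbol a(X)\rangle|\le\rho$ almost surely, for some $\vartheta$. There is an absolute constant $C$ such that, for every law of $X$, every $n$, and every $u\in(0,1]$ with $u\ge6d^\zeta\rho+2^{2-d^\kappa}\|\vartheta\|_1$,*

$$\mathbb P\big(|\widehat f(X)-f(X)|>u\big)\le\frac{Cd^{1+3\zeta}\log(2n)}{nu^2}.\tag{3}$$

*The probability is over the training sample and an independent $X$. If Assumption 1 also holds, then*

$$\mathcal E(\widehat C)\le c_0u^{1+\alpha}+\frac{4Cd^{1+3\zeta}\log(2n)}{nu}.\tag{4}$$

Program (1) uses neither $\rho$ nor $\alpha$.

**Remark 3.4 (Least squares).** Let $\rho\le1/4$ and $\delta=\rho/4$. Put mass $\delta^2$ at $1$ and split the rest equally between $\pm\delta$. Let $f(1)=1/2$ and $f(\pm\delta)=1/2\mp\rho$. Then $f\ge1/4$, and $f$ is within $\rho$ of a constant. The population least-squares line has slope $-2$ and is negative at $1$. Its excess risk is $\rho^2/32$, although Assumption 1 holds for every $\alpha$.

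### 3.2 Functional data and phase transition

**Function class.** Fix an orthonormal basis $(\phi_j)$ of $L^2([0,1]^q)$. Let $\mathcal G(X)=(\sigma(\langle X,\phi_j\rangle))_{j\ge1}$, where $\sigma$ is the logistic function. Let $\beta_1\le\beta_2\le\cdots$ satisfy $\beta_j\ge c_-j^\theta$ with $c_->0$ and $\theta>1$. For finitely supported sequences $\boldsymbol w$ of nonnegative integers, consider either of two cases.

- *Mixed smoothness:* $\gamma(\boldsymbol w)=\sum_j\beta_jw_j$ and $\beta^*=\beta_1$.
- *Anisotropic smoothness:* $\gamma(\boldsymbol w)=\max_j\beta_jw_j$ and $1/\beta^*=\sum_j1/\beta_j$.

**Assumption 2 (Hölder-type $\gamma$-smoothness).** We have $f=h\circ\mathcal G$ with $h=\sum_{\boldsymbol w}h_{\boldsymbol w}$. Each $h_{\boldsymbol w}$ is a trigonometric polynomial on $[0,1]^\infty$ with frequencies $\lfloor2^{w_j-1}\rfloor\le|u_j|<2^{w_j}$, and $\|h_{\boldsymbol w}\|_\infty\le M_02^{-\gamma(\boldsymbol w)}$.

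Wang, Tian and Cao [2026] measure the blocks in Lebesgue $L^2$. We use the supremum norm, which is meaningful for every law of the scores and every $\beta^*>0$.

**Assumption 3 (Sampling).** Either $X$ is fully observed, written $m=\infty$, or $X$ lies in a fixed ball of $B^\tau_{2,\infty}([0,1]^q)$ with $\tau>q/2$ and is observed without noise on the regular grid of $m$ points.

In the second case, piecewise polynomial interpolation reconstructs $X$ with $L^2$ error $O(m^{-\tau/q})$. Let $\mathcal Q$ be the class of laws satisfying Assumptions 1–3 with fixed, known constants. Define

$$\varepsilon_{n,m}=n^{-1/(2+\alpha+1/\beta^*)}+m^{-\tau(\beta_1\wedge1)/q}.$$

**Theorem 3.5 (Dense and sparse regimes in polynomial time).** *For every $\zeta'>0$ there are an explicit local model and a choice of $\zeta,\kappa$ for which the balancing classifier satisfies*

$$\sup_{\mathcal Q}\mathcal E(\widehat C)\le C\,\varepsilon_{n,m}^{\,1+\alpha-\zeta'}.$$

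*Given $O(\log n)$ reconstructed scores per curve, it runs in time polynomial in $n$. Conversely, if $c_0$ is large enough, then for all sufficiently large $n$ and $m\le\infty$,*

$$\inf_{\widetilde C}\sup_{\mathcal Q}\mathcal E(\widetilde C)\ge c\,\varepsilon_{n,m}^{\,1+\alpha+\zeta'}.$$

*The infimum is over all classifiers that observe training and test curves as in Assumption 3. The constants $C,c>0$ do not depend on $n$ or $m$.*

**Remark 3.6 (Phase transition threshold).** The two terms balance at

$$m^*=n^{q/\{\tau(\beta_1\wedge1)(2+\alpha+1/\beta^*)\}}.$$

At the level of exponents, this is the threshold for both unrestricted and polynomial-time classifiers. For $q=1$ and $\beta_1\ge1$, the exponents agree with those of Wang, Tian and Cao [2026]. The lower bound shows that the factors $1/q$ and $\beta_1\wedge1$ are needed for our class.

## 4 Conclusion and limitations

Under Assumptions 1–3, restricting to polynomial time changes neither the minimax exponent nor the exponent of the dense–sparse threshold. The reason is Theorem 3.1, which applies to any fixed number of partitions and is not specific to functional data.

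The loss in our rate is an arbitrarily small power, not a logarithm, and the constants grow rapidly with $\nu$. We do not cover mixed smoothness with $\theta\le1$ or the $L^2$ version of the class. The basis and regularity parameters are known. We make no claim about empirical performance.

## References

I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.

*Beyond Least Squares: Uniform Approximation and the Hidden Cost of Misspecification.* arXiv:2612.22499, 2026.

A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. *Annals of Statistics*, 17, 1989.

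D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68, 2004.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

T. Hu, J. Wang, W. Wang and Z. Li. Understanding square loss in training overparametrized neural network classifiers. *NeurIPS*, 2022.

J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combinatorics, Probability and Computing*, 5, 1996.

M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20, 1980.

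T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

S. Takakura and T. Suzuki. Approximation and estimation ability of transformers for sequence-to-sequence functions with infinite dimensional input. *ICML*, 2023.

S. Wang, Y. Tian and G. Cao. Minimax-optimal transformer classification for functional data with a dense–sparse phase transition. *NeurIPS*, 2026. arXiv:2612.09337.

J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 34, 1992.

J. R. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. *Journal of the American Statistical Association*, 110, 2015.

## A Proofs

**Proof roadmap.** Let $A$ be the matrix with rows $\boldsymbol a(x_i)$. For Theorem 3.1 we construct a matrix $Q$ with $QA\approx0$, small absolute row sums, and a diagonal entry of at least $1/2$.

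1. We reweight the points so that random walks through the partitions spread quickly (A.1–A.2).
2. We deduce that long products of local contractions have small row sums (A.3).
3. We build such a product that annihilates $A$ (A.4–A.5).

The first step is inspired by the extraction of expanders through density maximization [Komlós and Szemerédi, 1996]. The third combines backfitting [Buja et al., 1989], coarse-space correction [Xu, 1992] and outlier removal [Dunagan and Vempala, 2004]. Sections A.6–A.8 contain the statistical arguments.

In A.1–A.5 we may assume $M=\lceil d^{1+\zeta}\rceil\le d^2$, and we regard the $\pi_g$ as partitions of $[M]$. There, $d$ is large and the constants $C,c,C_1$ depend only on $\nu$ and $\zeta$.

### A.1 Choice of a measure

For $S\subseteq[M]$ and nonempty $G\subseteq[\nu]$, join two points of $S$ if they share a cell of $\pi_g$ for some $g\in G$. Let $\pi_G^S$ be the partition of $S$ into connected components. It has at most $d$ cells and becomes coarser as $G$ grows.

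Put $\xi=2^{-\nu-2}\zeta$ and let $H$ denote Shannon entropy. Choose a set $S$ and a probability measure $\mu$ on $S$ that maximize

$$\Psi(S,\mu)=H(\mu)+\xi\sum_{G\ne\emptyset}H_\mu(\pi_G^S).$$

The maximum $\Psi$ exists by compactness, and $\log M\le\Psi\le2\log M$. Write $\pi_G=\pi_G^S$.

The measure has full support in $S$. Indeed, mixing in mass $x$ at a null point gives a value of at least $(1-x)\Psi+x\log(1/x)$, by concavity. The Lagrange condition therefore gives

$$\log\frac1{\mu_i}+\xi\sum_G\log\frac1{\mu(\pi_G(i))}=\Psi\qquad(i\in S).\tag{5}$$

Since $\mu_i\le\mu(\pi_G(i))\le1$ and $\xi2^\nu=\zeta/4$, it follows that

$$M^{-2}\le\mu_i\le M^{-1/(1+\zeta/4)}\le d^{-1-\zeta/2}.\tag{6}$$

From now on all rows are indexed by $S$. Let $E_G$ be conditional expectation given $\pi_G$. Thus $E_G(i,j)=\mu_j/\mu(\pi_G(i))$ for $j\in\pi_G(i)$, and the other entries vanish. For a probability measure $p$ on $S$, define

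$$\Delta_G(p)=\sum_{B\in\pi_G}p(B)\,\mathrm{KL}\big(p(\cdot\mid B)\,\|\,\mu(\cdot\mid B)\big).$$

Then $0\le\Delta_G\le2\log M$. If $G\subseteq G'$, the chain rule shows that $\Delta_{G'}(p)-\Delta_G(p)$ is nonnegative and depends only on the masses that $p$ gives to the cells of $\pi_G$.

**Lemma 1.** *For every nonempty $F\subseteq[\nu]$ and every $p$,*

$$\Delta_F(p)\le C\Big(1+\sum_{g\in F}\Delta_{\{g\}}(p)\Big).$$

*Proof.* Let $\mu'$ be a probability measure on $S'\subseteq S$. Averaging (5) against $\mu'$ and using data processing gives

$$H(\mu')+\xi\sum_GH_{\mu'}(\pi_G)\ge\Psi-2\,\mathrm{KL}(\mu'\|\mu).$$

Each $\pi_G^{S'}$ refines $\pi_G$ on $S'$. Maximality therefore implies

$$\xi\,H_{\mu'}(\pi_F^{S'}\mid\pi_F)\le2\,\mathrm{KL}(\mu'\|\mu).\tag{7}$$

Fix $B\in\pi_F$ and write $\mu_B=\mu(\cdot\mid B)$. For $g\in F$, let $U_g\subseteq B$ be a union of cells of $\pi_{\{g\}}$. Put $U=\bigcup_gU_g$ and $I=\bigcap_gU_g$. We claim that

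$$\mu_B(I)\le\mu_B(U)^{1+\xi/2}.\tag{8}$$

Suppose $I\ne\emptyset$. Take $S'=(S\setminus U)\cup I$. Let $\mu'=\mu$ off $U$, and $\mu'=\{\mu(U)/\mu(I)\}\mu$ on $I$. Then

$$\mathrm{KL}(\mu'\|\mu)=\mu(U)\log\{\mu(U)/\mu(I)\}.$$

Every neighbour of a point of $I$ lies in $U$, so $I$ is a union of cells of $\pi_F^{S'}$. The conditional entropy in (7) is thus at least $\mu(U)\log\{\mu(B)/\mu(U)\}$. This proves (8).

Both sides of the lemma are averages over $B\in\pi_F$, so assume that $p$ lives on one such $B$. Let $y=dp/d\mu_B$ and $z=\min_{g\in F}E_{\{g\}}y$. Markov's inequality and (8) give $\mu_B(z>x)\le(\nu/x)^{1+\xi/2}$. Hence $\int z^{1+\xi/4}d\mu_B\le C$, and Jensen's inequality yields

$$\mathbb E_p\log(z^{1+\xi/4}/y)\le\log C.$$

Also $\mathbb E_p\log_+(E_{\{g\}}y/y)\le1$, so

$$\mathbb E_p\log(y/z)\le\sum_{g\in F}\mathbb E_p\log_+(y/E_{\{g\}}y)\le\sum_{g\in F}\big(\Delta_{\{g\}}(p)+1\big).$$

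Add $1+\xi/4$ times this inequality to the preceding one. The left side becomes $(\xi/4)\mathbb E_p\log y=(\xi/4)\Delta_F(p)$. ∎

### A.2 Spreading of random walks

A *word* is a sequence $\mathbf G=(G_1,\dots,G_\ell)$ of nonempty subsets of $[\nu]$. Its *type* is $\bigcup_sG_s$, and $E_{\mathbf G}=E_{G_1}\cdots E_{G_\ell}$.

**Lemma 2.** *If $\mathbf G$ is a concatenation of $k$ words, each of type $F\neq\emptyset$, then $E_{\mathbf G}\le\Gamma E_F$. Here $\Gamma=Cd^{8e^{-ck}}\ge1$ does not depend on the lengths of the words.*

*Proof.* Fix $i,j$ with $E_{\mathbf G}(i,j)>0$, and put $v=\log\{E_{\mathbf G}(i,j)/E_F(i,j)\}$. Run the Markov chain with kernels $E_{G_s}$ from $i$, conditioned to end at $j$. Let $p_s$ be its law at time $s$, and set

$$a_s=\Delta_{G_s}(p_{s-1}),\qquad b_s=\Delta_{G_s}(p_s).$$

The laws $p_{s-1}$ and $p_s$ give equal mass to each cell of $\pi_{G_s}$. Therefore

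$$\Delta_G(p_s)=\Delta_G(p_{s-1})+b_s-a_s\qquad(G\supseteq G_s).\tag{9}$$

The relative entropy of the conditioned path law with respect to the unconditioned one is $-\log E_{\mathbf G}(i,j)$. By the chain rule and convexity, it is at least $\sum_sb_s$. Moreover, $\Delta_F(p_\ell)=-\log E_F(i,j)$. With (9), these facts give

$$\Delta_F(p_s)\ge v+\sum_{s'\le s}b_{s'}+\sum_{s'>s}a_{s'}\qquad(0\le s\le\ell).\tag{10}$$

Consider the $l$th of the $k$ words. Let $\bar a_l$ and $\bar b_l$ be the sums of $a_s$ and $b_s$ over it. Let $F_s$ be the union of its letters up to time $s$, and put $D_s=\Delta_{F_s}(p_s)$.

At its first step, $D_s=b_s$. If $F_s=F_{s-1}$, then (9) gives $D_s\le D_{s-1}+b_s$. Otherwise (9) and Lemma 1 give

$$D_s\le\Delta_{F_s}(p_{s-1})+b_s\le C(1+D_{s-1}+a_s)+b_s.$$

The last case occurs fewer than $\nu$ times. So at the end of this word, $\Delta_F(p_s)\le C_1(1+\bar a_l+\bar b_l)$.

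Suppose $v\ge2C_1$. Then (10) yields

$$C_1(\bar a_l+\bar b_l)\ge\frac v2+\sum_{l'<l}\bar b_{l'}+\sum_{l'>l}\bar a_{l'}.$$

Whenever $\bar b_l\ge\bar a_l$, adding $\bar b_l$ multiplies $v/2+\sum_{l'<l}\bar b_{l'}$ by at least $1+1/(2C_1)$. Whenever $\bar a_l\ge\bar b_l$, the same holds for the sums of the $\bar a_l$ taken from the right. One of these cases occurs at least $k/2$ times.

By (10) at $s=0$ and $s=\ell$, both $v+\sum_l\bar a_l$ and $v+\sum_l\bar b_l$ are at most $2\log M$. Hence

$$\frac v2\Big(1+\frac1{2C_1}\Big)^{k/2}\le2\log M\le4\log d.$$

In all cases, $v\le2C_1+8e^{-ck}\log d$. ∎

The integer $k$ will be chosen in A.5.

### A.3 Products of local contractions

A direct bound on the row sums of a product of $N$ factors is exponential in $N$. The next bound is polynomial.

**Lemma 3.** *For $s\in[N]$, let $J_s$ be a diagonal $0/1$ matrix. Let $P_s$ be self-adjoint on $L^2(\mu)$, with $0\preceq P_s\preceq J_s$ and $|P_s|\le LE_{G_s}$, where $L\ge1$. Then $Q=(J_N-P_N)\cdots(J_1-P_1)$ satisfies*

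$$\|Q\|_{\infty\to\infty}\le2^\nu\big\{2^{\nu+1}(N+1)L\Gamma\big\}^{(4k)^\nu}.$$

*Proof.* For an interval $I\subseteq[N]$, expand the corresponding subproduct by choosing $J_s$ or $-P_s$ from each factor. The type of a term is the union of the $G_s$ for which $-P_s$ was chosen. Let $D_I^F$ be the sum of the terms of type $F$, and put $Q_I^F=\sum_{F'\subseteq F}D_I^{F'}$.

The matrix $Q_I^F$ is the subproduct in which $P_s$ is replaced by zero whenever $G_s\not\subseteq F$. For $F\ne\emptyset$, it is therefore an $L^2(\mu)$ contraction that is block diagonal for $\pi_F$.

Call a matrix *$(F,\Lambda)$-dominated* if its absolute value is bounded by a nonnegative combination, of total weight at most $\Lambda$, of matrices $E_{\mathbf G}$ of type $F$. The empty word stands for the identity. Under matrix multiplication, types are united and weights are multiplied.

We show by induction that every $D_I^F$ is $(F,\Lambda_{|F|})$-dominated, where

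$$\Lambda_0=1,\qquad\Lambda_j=\{2^{\nu+1}(N+1)L\Gamma\Lambda_{j-1}\}^{2k}.$$

The case $F=\emptyset$ is clear. Fix $F\ne\emptyset$ and put $W=2^\nu L\Lambda_{|F|-1}$.

Let $Y_I=Q_I^F-D_I^F$. Let $Z_I$ be the sum of the terms whose type, read from the left, first becomes $F$ at the rightmost index $s$ of $I$. Explicitly,

$$Z_I=-\sum_{F'\subsetneq F:\ F'\cup G_s=F}D^{F'}_{I\setminus\{s\}}P_s.$$

By induction, $Z_I$ is $(F,W)$-dominated. So is its mirror image $Z_I'$, defined by reading from the right. The matrix $Y_I$ has a bound of total weight at most $W$, using words of types contained in $F$.

Parse each term of $Q_I^F$ as follows. From the left, remove shortest segments of type $F$, stopping after $k$ segments or when none remains. If $k$ were removed, do the same from the right. This parsing is unique, so

$$Q_I^F=\sum_{j=0}^{k-1}\sum Z^{(j)}Y+\sum_{j=0}^{k-1}\sum Z^{(k)}YZ'^{(j)}+\sum Z^{(k)}Q^FZ'^{(k)}.\tag{11}$$

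Here $Z^{(j)}$ denotes a product of $j$ matrices $Z$ on consecutive intervals, and the unindexed sums run over the cut points. There are at most $(2k+1)(N+1)^{2k}$ summands. Removing the single summand $Y_I$ leaves $D_I^F$.

Every other summand in the first two groups is $(F,W^{2k})$-dominated. For the last group, Lemma 2 gives

$$|Z^{(k)}|,\ |Z'^{(k)}|\le W^k\Gamma E_F.$$

Work on a cell of $\pi_F$ with normalized measure. The right factor maps $L^1$ to $L^2$, and the left factor maps $L^2$ to $L^\infty$, each with norm at most $W^k\Gamma$. The middle factor is an $L^2$ contraction. Hence

$$|Z^{(k)}Q^FZ'^{(k)}|\le W^{2k}\Gamma^2E_F.$$

Summing in (11) completes the induction. Finally, each $E_{\mathbf G}$ is stochastic, so $\|Q\|_{\infty\to\infty}\le2^\nu\Lambda_\nu$. Solving the recursion gives the stated bound. ∎

### A.4 Annihilating the features

View $A$, restricted to the rows in $S$, as an operator from Euclidean space to $L^2(\mu)$. Put $R=d^\kappa$.

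**Lemma 4.** *There is a product $Q$ as in Lemma 3, with $J_1\ge\cdots\ge J_N$, $N\le CR$ and $L\le(CR\Gamma)^{3(5k)^\nu}$, such that:*

1. *the support of $J_N$ has $\mu$-mass at least $1/2$;*
2. *each $P_s$ has rank at most $dL$;*
3. *$\|QA\|\le CRd\,e^{-2R}$.*

*Proof.* The *$G$-rank* of a matrix is the largest rank of its restriction to the rows in one cell of $\pi_G$. While multiplying on the left by successive factors, we maintain a decomposition

$$QA=\sum_{G\ne\emptyset}A_G+\mathrm{Err}.$$

Initially $A_{\{g\}}$ is the contribution of the $g$th partition, and all other terms vanish. Each $A_{\{g\}}$ has norm at most $1$ and $\{g\}$-rank at most $R$.

A *sweep* performs one step for each nonempty $G$, in order of nondecreasing cardinality. We make $\lceil3R\rceil$ sweeps, so $N=(2^\nu-1)\lceil3R\rceil$. Set $\lambda=e^{-4R}$, $\omega=\frac12\,6^{-2^\nu}$ and

$$r_1=R,\qquad L_j=10\cdot2^\nu RNr_j,\qquad r_{j+1}=2^\nu N\Gamma(L_j^2/\omega)^{2k}.$$

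Then $L=L_\nu$ has the stated size. We verify inductively that

$$G\text{-rank}(A_G)\le r_{|G|},\qquad\sum_G\|A_G\|\le\nu3^{2^\nu}.\tag{12}$$

*Cleaning.* Each step starts by deleting points permanently. For every $G$ and $B\in\pi_G$, let $y_i$ denote the rows of $A_G$, and put

$$\Sigma_{G,B}=\lambda I+\sum_{i\in B\text{ surviving}}\mu_iy_iy_i^\top.$$

While some $G$, $B$ and surviving $i\in B$ satisfy $\mu(B)y_i^\top\Sigma_{G,B}^{-1}y_i>L_{|G|}$, delete $i$ and update these matrices. The measure $\mu$ and the partitions stay fixed.

Such a deletion reduces $\log\det(\Sigma_{G,B}/\lambda)$ by more than $L_{|G|}\mu_i/\mu(B)$. This quantity is nonnegative and never increases during cleaning. By (12), it starts at no more than $5Rr_{|G|}$. The mass deleted on account of $G$ in one cleaning is thus at most

$$5Rr_{|G|}/L_{|G|}=1/(2^{\nu+1}N).$$

Summing over all $G$ and all steps proves assertion 1.

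Let $J$ be the indicator matrix of the survivors, and replace each $A_G$ by $JA_G$. Define $P_G(i,j)=\mu_jy_i^\top\Sigma_{G,B}^{-1}y_j$ for survivors $i,j$ in a common cell $B\in\pi_G$, and zero otherwise. Then

$$0\preceq P_G\preceq J,\qquad|P_G|\le L_{|G|}E_G,\qquad\|(J-P_G)A_G\|\le\sqrt{d\lambda}.\tag{13}$$

The second bound follows from Cauchy–Schwarz. The third follows from $\lambda x/(x^2+\lambda)\le\sqrt\lambda$ on each of at most $d$ cells. On each cell, $P_G$ has the same rank as $A_G$, which proves assertion 2.

*Overlap of two local spaces.* Suppose neither of $G,G'$ contains the other, and put $F=G\cup G'$. The operator $P_GP_{G'}$ is block diagonal for $\pi_F$. On each cell of $\pi_F$, (13) and Lemma 2 give

$$\operatorname{tr}(P_GP_{G'}^2P_G)^k\le(L_{|G|}L_{|G'|})^{2k}\Gamma\le L_{|F|-1}^{4k}\Gamma.$$

Split the singular value decomposition of $P_GP_{G'}$ at $\omega$, cell by cell. This gives $P_GP_{G'}=U+V$, where $\|U\|\le1$, $\|V\|\le\omega$, and the range of $V$ lies in that of $P_G$. The matrix $U$ is block diagonal for $\pi_F$, and

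$$F\text{-rank}(U)\le\Gamma(L_{|F|-1}^2/\omega)^{2k}.\tag{14}$$

*The step for $G$.* Multiply the decomposition by $J-P_G$ and reassign the terms as follows.

- Move $(J-P_G)A_G$ into $\mathrm{Err}$, and start a new $A_G$ at zero.
- If $G'\supsetneq G$, replace $A_{G'}$ by $(J-P_G)A_{G'}$. Neither its norm nor its $G'$-rank increases.
- If $G'\subsetneq G$, keep $A_{G'}$ and add $-P_GA_{G'}$ to the new $A_G$.
- Otherwise keep $A_{G'}$ and write
$$P_GA_{G'}=UA_{G'}+VA_{G'}+P_G(J-P_{G'})A_{G'}.$$
Subtract these three terms from $A_{G\cup G'}$, the new $A_G$ and $\mathrm{Err}$, respectively.

All right sides use the values from just after cleaning, and additions are made after replacements. The old $\mathrm{Err}$ is multiplied by a contraction, so one step increases $\|\mathrm{Err}\|$ by at most $2^\nu\sqrt{d\lambda}$.

*Ranks.* The columns of the new $A_G$ lie in the range of $P_G$, so its $G$-rank does not increase. The $F$-rank of any $A_F$ increases only through terms $UA_{G'}$, and only when $|F|\ge2$. There are at most $2^\nu N$ such terms. Thus (14) proves the rank bound in (12).

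*Norms.* Let $s$ be the value of $\sum_G\|A_G\|$ at the start of a sweep. One step at most triples this sum, so it stays below $3^{2^\nu}s$ during the sweep. Immediately after the step for $G$,

$$\|A_G\|\le\omega3^{2^\nu}s+\sum_{G'\subsetneq G}\|A_{G'}\|.$$

Every $G'\subsetneq G$ has already been processed. For the rest of the sweep, a processed term changes only through deletion of rows. Hence one step takes the sum of the processed norms from $x$ to at most $2x+\omega3^{2^\nu}s$.

At the end of the sweep this sum is at most $6^{2^\nu}\omega s=s/2$. This completes the verification of (12). It also gives

$$\|QA\|\le\nu2^{-3R}+2^\nu N\sqrt{d\lambda},$$

which proves assertion 3. ∎

### A.5 Proof of Theorem 3.1

By Lemmas 3 and 4, both $NL$ and $2\|Q\|_{\infty\to\infty}$ are at most

$$(CR\Gamma)^{Ck^{2\nu}}\le\big(C'd^{\kappa+8e^{-ck}}\big)^{Ck^{2\nu}},$$

where $C'$ also depends only on $\nu$ and $\zeta$. Choose $k$ with $8Ck^{2\nu}e^{-ck}\le\zeta/10$. Then choose $\kappa$ with $Ck^{2\nu}\kappa\le\zeta/10$. For large $d$, the displayed quantity is at most $d^{\zeta/4}$.

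By (6) and Lemma 4, the number $M'$ of survivors is at least $\frac12d^{1+\zeta/2}$. The sum $D$ of the ranks of the $P_s$ is at most $d^{1+\zeta/4}\le M'/4$.

The compression of $Q$ to the survivors is a contraction. It fixes every vector that is supported on the survivors and annihilated by all the $P_s$. These vectors form a subspace of codimension at most $D$. The trace of the compression is therefore at least $M'-2D\ge M'/2$, so $Q_{ii}\ge1/2$ for some $i$.

Put $c_j=-Q_{ij}/Q_{ii}$ for $j\in S\setminus\{i\}$, and $c_j=0$ off $S$. Then $\sum_j|c_j|\le d^\zeta$. By (6), row $i$ of $QA$ has norm at most $M\|QA\|$. For large $d$, this is at most $e^{-R}/2$. Dividing by $Q_{ii}$ gives (2). ∎

### A.6 Proof of Theorem 3.3

We use a leave-one-out count, similar to those based on the star number [Hanneke and Yang, 2015]. Call a point *reproduced* by a list of points if it admits weights on that list satisfying (2). In any list, fewer than $d^{1+\zeta}$ points fail to be reproduced by the others. Otherwise Theorem 3.1, applied to the failing points, gives a contradiction.

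Put $t=\lceil d^\zeta\rceil$ and $K=\lceil16t^2\log(2n)/u^2\rceil$. If $K>n$, then (3) is trivial for a suitable $C$. Otherwise form $K$ disjoint batches of $\lfloor n/K\rfloor$ training points. By exchangeability, a given batch fails to reproduce $X$ with probability at most $d^{1+\zeta}K/n$. By Markov's inequality, at least $K/2$ batches succeed, except with probability at most $2d^{1+\zeta}K/n$.

On that event, average the weights from the successful batches. The average is feasible in (1). Since the batches are disjoint, its squared Euclidean norm is at most $2t^2/K$. The same bound therefore holds for $\boldsymbol c=\boldsymbol c(X)$.

The constraints in (1) give

$$\Big|\sum_ic_if(X_i)-f(X)\Big|\le(1+t)\rho+2^{-\lfloor d^\kappa\rfloor}\|\vartheta\|_1\le u/2.$$

Conditionally on the covariates, Hoeffding's inequality gives

$$\mathbb P\Big(\Big|\sum_ic_i\{Y_i-f(X_i)\}\Big|>u/2\Big)\le2\exp\{-u^2K/(16t^2)\}\le1/n.$$

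This proves (3).

For (4), the region $|f|\le u$ contributes at most $c_0u^{1+\alpha}$. A sign error on the region $2^ju<|f|\le2^{j+1}u$ forces $|\widehat f-f|>2^ju$. Apply (3) at level $2^ju$, multiply by $2^{j+1}u$, and sum over all $j\ge0$ with $2^ju<1$. ∎

### A.7 Proof of the upper bound in Theorem 3.5

From here on, constants may depend on the class and on $\zeta$. We use Bernstein's inequality: a finite exponential sum on $\mathbb R$ with frequencies in $[-b,b]$ satisfies $\|y'\|_\infty\le b\|y\|_\infty$.

If $\gamma(\boldsymbol w)\le T$, then $w_j\le T/\beta_j$, and $\boldsymbol w$ is supported on the first $j_T=O(T^{1/\theta})$ coordinates. There are only $2^{o(T)}$ such sequences. Consequently,

$$\sum_{\boldsymbol w}2^{-a\gamma(\boldsymbol w)}<\infty\qquad\text{for every }a>0.\tag{15}$$

**Lemma 5.** *For every $\zeta\in(0,1)$ there is $\nu$ such that, for all large $T$, there is a $(\nu,d,r)$ local model on $[0,1]^\infty$ with $d=\lceil2^{(1/\beta^*+\zeta)T}\rceil$ and $r=2^{o(T)}$. Every $h$ in Assumption 2 is uniformly within $C2^{-(1-\zeta)T}$ of a function in this model with $\|\vartheta\|_1\le d^2$.*

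*Proof.* By (15), discarding the blocks with $\gamma(\boldsymbol w)>T$ costs at most $C2^{-(1-\zeta)T}$.

Choose $j_0$ with $\sum_{j>j_0}1/\beta_j\le\zeta/4$. For each remaining $\boldsymbol w$, define $\bar{\boldsymbol w}\ge\boldsymbol w$ as follows. For $j\le j_0$, round $w_j$ up to a multiple of $\lceil\zeta T/(4j_0)\rceil$. For $j>j_0$, put $\bar w_j=\lfloor T/\beta_j\rfloor$. The number of distinct $\bar{\boldsymbol w}$ is bounded by a constant $\nu$. Since $\sum_jw_j\le\gamma(\boldsymbol w)/\beta^*$,

$$\sum_j\bar w_j\le T/\beta^*+\zeta T/2+j_0.$$

Put $e_T=\lceil T^{(1-1/\theta)/2}\rceil$. For each $\bar{\boldsymbol w}$, partition the first $j_T$ coordinates into boxes with sides $2^{-\bar w_j-e_T}$. Because $e_Tj_T=o(T)$, there are at most $d$ boxes.

On each box, replace $h_{\boldsymbol w}$ by its Taylor polynomial at a corner, of degree less than $p=\lceil2T/e_T\rceil$. Bernstein's inequality along the line from that corner bounds the error by

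$$(2\pi j_T2^{-e_T})^p\|h_{\boldsymbol w}\|_\infty\le2^{-T}\|h_{\boldsymbol w}\|_\infty.$$

These errors sum to $O(2^{-T})$.

Take as features the monomials of degree less than $p$ in the rescaled box coordinates, divided by their number $r$. Then $r\le(j_T+1)^p=2^{o(T)}$. Bernstein's inequality and (15) bound each coefficient by $Cr$. Hence $\|\vartheta\|_1\le C\nu dr^2\le d^2$ for large $T$. ∎

We also need a modulus of continuity. Let $b=(1-\zeta)(\beta_1\wedge1)$. Bernstein's inequality gives

$$|h_{\boldsymbol w}(z)-h_{\boldsymbol w}(z')|\le C2^{-\gamma(\boldsymbol w)}\min\Big\{1,\ \gamma(\boldsymbol w)^{1/\theta}2^{\gamma(\boldsymbol w)/\beta_1}\|z-z'\|_\infty\Big\}.$$

Using $\min(1,x)\le x^b$ and (15), we obtain

$$|h(z)-h(z')|\le C\|z-z'\|_\infty^b.\tag{16}$$

Write $\varepsilon=\varepsilon_{n,m}$. We may assume that $\varepsilon$ is small, since the excess risk is at most one. Put $T=\log_2(1/\varepsilon)$.

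Let $\widehat Z$ be the image under $\mathcal G$ of the reconstructed curve, with its first $j_T$ coordinates rounded to accuracy $\varepsilon^{1/(\beta_1\wedge1)}$. Then $\|\widehat Z-\mathcal G(X)\|_\infty\le C\varepsilon^{1/(\beta_1\wedge1)}$. Compose the model of Lemma 5 with the map $X\mapsto\widehat Z$. This is a local model that uses only the observed values. By (16), it approximates $f$ with $\rho\le C\varepsilon^{1-\zeta}$.

For small $\varepsilon$ we have $d\ge d_0$ and $r\le d^\kappa$. Take $\zeta$ small and apply (4) with $u=Cd^\zeta\varepsilon^{1-\zeta}\le1$. Since $n\ge\varepsilon^{-(2+\alpha+1/\beta^*)}$,

$$\mathcal E(\widehat C)\le c_0u^{1+\alpha}+Cd^{1+3\zeta}\varepsilon^{1+\alpha+1/\beta^*}\log(1/\varepsilon)\le C\varepsilon^{1+\alpha-C_2\zeta}.$$

Here $C_2$ depends only on $\alpha$ and $\beta^*$. Choose $\zeta\le\zeta'/C_2$.

The model uses $j_T=O(\log n)$ scores, each with $O(\log n)$ bits, and $\nu dr$ is polynomial in $n$. Program (1) therefore has polynomial size. ∎

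### A.8 Proof of the lower bound in Theorem 3.5

The hypercube follows Audibert and Tsybakov [2007]. Curves that agree on the grid are also used by Wang, Tian and Cao [2026]. We verify that both constructions fit our class.

*Bumps.* Fix $\zeta\in(0,1)$. In the mixed case take $J=1$. In the anisotropic case take $J$ with $\sum_{j\le J}1/\beta_j\ge1/\beta^*-\zeta$.

Let $y(z_1,\dots,z_J)$ be a signed sum of disjointly supported smooth bumps of a fixed shape, with widths of order $\epsilon^{1/\beta_j}$ and height $a=\epsilon^{1+\zeta}$. Its blocks vanish unless $\boldsymbol w$ is supported on $[J]$.

The projection onto block $\boldsymbol w$ has supremum norm at most $C\prod_{j\le J}(1+w_j)$. When $w_j\ge1$, it annihilates functions of trigonometric degree less than $2^{w_j-1}$ in $z_j$. Apply Jackson's inequality in a coordinate attaining $\gamma(\boldsymbol w)$. This gives

$$\|y_{\boldsymbol w}\|_\infty\le Ca\,(1+\gamma(\boldsymbol w))^J\,(2^{\gamma(\boldsymbol w)}\epsilon)^{-1-\zeta/2}\le C\epsilon^{\zeta/2}2^{-\gamma(\boldsymbol w)}.$$

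So $y$ satisfies Assumption 2 with constant $M_0/2$ when $\epsilon$ is small. The same calculation applies with $J=1$ in either case.

*An anchor.* Fix a smooth curve $x_*$ in the Besov ball with $\langle x_*,\phi_1\rangle>0$. Fix a smooth periodic function $h_*(z_1)$ that vanishes near $1/2$ and equals some $a_*>0$ at the first score of $x_*$. Scale it to be bounded by $1/2$ and to satisfy Assumption 2 with constant $M_0/2$.

In both constructions below, $h=h_*+y$. A total mass $a^\alpha$ is placed on curves where $f=\pm a$, and the rest is placed at $x_*$. Assumption 1 then holds whenever $c_0\ge a_*^{-\alpha}$.

*The sample-size term.* Smooth functions are dense in $L^2$. The first $J$ scores of smooth curves in the Besov ball therefore cover a neighbourhood of $(1/2,\dots,1/2)$. Shrink it so that $h_*$ vanishes there.

Take $\epsilon=n^{-1/(2+\alpha+1/\beta^*)}$. Place $K\ge c\epsilon^{-1/\beta^*+\zeta}$ bumps with arbitrary signs in this neighbourhood. Give mass $a^\alpha/K$ to one curve at each centre.

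Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $Cna^{2+\alpha}/K=o(1)$. Each wrong sign costs $a^{1+\alpha}/K$. Assouad's lemma gives minimax excess risk at least $ca^{1+\alpha}$.

*The grid term.* Write $m=\bar m^q$. Choose $\psi\in C_c^\infty((0,1)^q)$ with $\langle\psi,\phi_1\rangle>0$, and put

$$x_m(s)=c\,\bar m^{-\tau}\psi(s)\sin^2(\pi\bar ms_1).$$

For a small fixed $c$, the curves $\pm x_m$ lie in the Besov ball and vanish on the grid. By the Riemann–Lebesgue lemma, their first scores are $1/2\pm\delta_m$ with $\delta_m\asymp m^{-\tau/q}$.

Put $a=\delta_m^{(\beta_1\wedge1)(1+\zeta)}$. If $\beta_1\le1$, let $y$ consist of two bumps of width of order $\delta_m$ and heights $\pm a$, centred at these scores. If $\beta_1>1$, let $y(z_1)=(a/\delta_m)(z_1-1/2)\chi(z_1)$. Here $\chi$ is a fixed smooth cutoff that equals one near $1/2$ and is supported where $h_*$ vanishes. In both cases $y$ is admissible for large $m$.

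Give mass $a^\alpha/2$ to each of $\pm x_m$. These curves have identical observations and opposite Bayes labels. Every classifier therefore has excess risk at least $a^{1+\alpha}/2$.

The larger of the two bounds is at least $c\,\varepsilon_{n,m}^{(1+\alpha)(1+\zeta)}$. Taking $\zeta\le\zeta'/(1+\alpha)$ completes the proof. ∎
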